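# Small singular values of a discretized convolution operator and their effect on the choice of the regularization parameter with GSURE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $n\times n$ piecewise constant Galerkin matrix of the periodic convolution with the standard bump kernel of half-width $l$, a test problem for the generalized Stein unbiased risk estimator (GSURE). For $l$ uniformly distributed on a compact interval, we show that its condition number is of order $n^{5/4}e^{\sqrt{\pi ln}}$ in probability, and we obtain the exact limiting density of its smallest singular values. These singular values are created by the discretization and dominate the risk estimator. Consequently, along any sequence of noise levels $\sigma\to0$ with $n/\log^2\sigma\to\infty$, and for almost every $l$, the unrestricted minimization of GSURE does not give a convergent method. We give a mildly ill-posed example with the same defect along a subsequence of discretization levels. For spectral cut-off, a lower bound on the regularization parameter restores convergence.

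*Keywords:* Inverse problems, GSURE, condition number, pair correlation

## 1. Introduction

We consider the deconvolution problem $y=Ax^\dagger$, where $A$ is the convolution on $L^2(\mathbb R/\mathbb Z)$ with the kernel

$$k_l(t)=\frac1{c_0l}\exp\Big(-\frac1{1-t^2/l^2}\Big)1_{|t|<l},\qquad c_0=\int_{-1}^1e^{-1/(1-t^2)}dt,\qquad 0<l<\tfrac12. \tag{1}$$

Let $P_n$ be the orthogonal projection onto the functions that are constant on each of $n$ equal intervals. We regard $B_n=P_nAP_n$ as an $n\times n$ matrix. The discrete data are

$$y=B_nf+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n). \tag{2}$$

The regularization parameter for such a problem can be chosen by minimizing GSURE, an unbiased estimate of the risk in the space of the unknown [3, 4]. Oracle inequalities are known for singular values with a power decay [5]. It is also known that the rule becomes unstable when a few terms dominate the variance [6].

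The problem (1)–(2) is the numerical example of Lucka et al. [2] and of Sixou [1]. Both report that GSURE selects parameters that are too small when $B_n$ is badly conditioned. The condition numbers tabulated in [2] vary irregularly with $l$, and neither paper analyses them. The convergence analysis of [1] assumes that, for a fine discretization, the singular values of $B_n$ decay like those of $A$ [1, Eq. 9]. We ask whether this holds down to the last singular value, and whether it matters for GSURE.

The closest earlier results concern other matrices. Johnstone and Raimondo [7] related the small eigenvalues of the boxcar convolution to continued fractions. Condition numbers of circulant matrices with independent entries are studied in [8]. Averaging over a parameter is a known way to obtain correlations of deterministic phases [10, 11]. In our case all the eigenvalues depend on the single parameter $l$, and aliasing makes their phases nonlinear in the frequency.

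In this work, we find an explicit function $\kappa_n(l)$, equal to $n^{5/4}e^{\sqrt{\pi ln}}$ times a factor containing an elliptic integral. For $l$ uniformly distributed on a compact subinterval of $(0,1/2)$ and every $t>0$, we prove that

$$\frac1{1+t}\le\liminf_{n\to\infty}\mathbb P\big(\operatorname{cond}B_n\ge t\kappa_n\big)\le\limsup_{n\to\infty}\mathbb P\big(\operatorname{cond}B_n\ge t\kappa_n\big)\le\frac1t .$$

The last singular value of $B_n$ is typically smaller than the $n$-th singular value of $A$ by a factor of order $\sqrt n$. We deduce that, for most $l$, the unrestricted minimization of GSURE produces an error of at least $\sigma\operatorname{cond}B_n$, with a probability that does not vanish as the grid is refined.

The paper is organized as follows. Section 2 describes the eigenvalues of $B_n$, and Section 3 relates the risk estimators to the smallest singular value. Section 4 contains the main step, the calculation of two moments of the number of small eigenvalues. The main theorems follow in Section 5. We then discuss a mildly ill-posed example and a remedy, and compare our formula with published values.

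## 2. Preliminaries

We fix a compact interval $I\subset(0,1/2)$ of positive length. The symbols $\mathbb P_I$ and $\mathbb E_I$ refer to $l$ uniformly distributed on $I$. The positive constants $c,C$ may depend on $I$, and $n$ is taken large. Singular values are denoted $s_1\ge s_2\ge\cdots$, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.1. Fourier transform of the kernel

The eigenvalues of $A$ are $F(2\pi l\nu)$, $\nu\in\mathbb Z$, where $F(\omega)=c_0^{-1}\int_{-1}^1e^{i\omega t-1/(1-t^2)}dt$. The leading term of $F$ is a known saddle point calculation [9]. We need a form that can be differentiated.

**Lemma 2.1.** *Let $C_0=2^{3/4}\sqrt\pi\,e^{-1/4}/c_0$. For large $\omega$ we have $F(\omega)=\operatorname{Re}g(\omega)$, where*

$$g(\omega)=C_0\,\omega^{-3/4}\exp\Big(i\omega-(1+i)\sqrt\omega-\frac{3\pi i}8+\beta(\omega)\Big) \tag{3}$$

*and $\beta^{(k)}(\omega)=O(\omega^{-1/2-k})$ for every $k\ge0$.*

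*Proof.* Write $c_0F=2\operatorname{Re}\int_0^1$. On the half-strip $0\le\operatorname{Re}t\le1$, $\operatorname{Im}t\ge0$, the integrand is bounded by $e^{-\omega\operatorname{Im}t}$. Hence $\int_0^1=\int_0^{i\infty}-\int_1^{1+i\infty}$, and the first term is purely imaginary.

In the second term, put $t=1-z$ and rotate the path to $z=e^{-i\pi/4}s/\sqrt{2\omega}$, $s>0$. With $Q(z)=e^{-1/(4-2z)}$, we obtain $F=\operatorname{Re}g$ for

$$g(\omega)=\frac{\sqrt2\,e^{i\omega-i\pi/4}}{c_0\sqrt\omega}\int_0^\infty e^{-(1+i)\sqrt\omega\,(s+1/s)/2}\,Q\Big(\frac{e^{-i\pi/4}s}{\sqrt{2\omega}}\Big)ds .$$

This function is holomorphic for $|\arg\omega|<\pi/4$, and $Q(z)=e^{-1/4}+O(|z|)$ on the corresponding rays. Laplace's method at $s=1$ gives (3) with $\beta=O(|\omega|^{-1/2})$, uniformly in this sector. Cauchy's estimates give the bounds on the derivatives. ∎

### 2.2. Eigenvalues of the discrete operator

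The matrix $B_n$ is symmetric and circulant. With $\operatorname{sinc}t=\sin t/t$, its eigenvalues are

$$\lambda_j=\sum_{\nu\equiv j\ (\mathrm{mod}\ n)}F(2\pi l\nu)\operatorname{sinc}^2(\pi\nu/n). \tag{4}$$

The weights in (4) sum to one. Moreover $\lambda_j=\lambda_{n-j}$ and $\|B_n\|=\lambda_0=1$. We set

$$M=\sqrt n,\qquad\Omega=\pi ln,\qquad\Theta=\Omega-\sqrt\Omega-\frac{3\pi}8,\qquad\mathcal A_n=\frac{8C_0}{\pi^2}\,\Omega^{-3/4}e^{-\sqrt\Omega}.$$

For $n/4\le j\le n/2$, we write

$$m=\frac n2-j,\qquad\mu=\frac mM,\qquad u=\mu\sqrt{\pi l},\qquad\tau=\frac{2m}n,\qquad\omega_\pm=\Omega(1\pm\tau).$$

All the terms of (4) except $\nu=j$ and $\nu=j-n$ have $|\nu|\ge n$. Inserting (3) in these two terms gives

$$\frac{\lambda_j}{\mathcal A_n}=\operatorname{Re}\big(e^{-i\Theta}Z_m\big)+O(e^{-cM}),\qquad Z_m=e^{a_n}\cosh(b_n+2\pi ilm), \tag{5}$$

where

$$a_n=(1-i)\Big(\sqrt\Omega-\frac{\sqrt{\omega_+}+\sqrt{\omega_-}}2\Big)-\frac{11}8\log(1-\tau^2)+2\log\cos\frac{\pi\tau}2+\frac{\bar\beta(\omega_-)+\bar\beta(\omega_+)}2,$$

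$$b_n=\frac{1-i}2\big(\sqrt{\omega_+}-\sqrt{\omega_-}\big)+\frac{11}8\log\frac{1+\tau}{1-\tau}+\frac{\bar\beta(\omega_-)-\bar\beta(\omega_+)}2 .$$

We regard $a_n,b_n$ as smooth functions of $(\mu,l)$. For bounded $\mu$, uniformly and with all derivatives,

$$a_n\to0,\qquad b_n\to(1-i)u. \tag{6}$$

On the whole range $0\le m\le n/4$,

$$\operatorname{Re}a_n\ge-C,\qquad|\partial_la_n|\le CM,\qquad\operatorname{Re}b_n\asymp\mu,\qquad|\partial_lb_n|\le C\mu. \tag{7}$$

Let $\varphi_m(l)$ be a continuous argument of $Z_m$, and let $\Psi_m=\Theta-\varphi_m$. The main term of (5) is then $|Z_m|\cos\Psi_m$.

### 2.3. Probability of a small eigenvalue

**Lemma 2.2.** *(i) Outside a set of probability $O(e^{-cM})$, both $|\lambda_j|$ and $|F(2\pi lj)|$ exceed $n^2\mathcal A_n$ for all $0\le j<n/4$.*

*(ii) For $0<m\le n/4$ and $s>0$,*

$$\mathbb P_I\big(|\lambda_{n/2-m}|\le s\mathcal A_n\big)\le C(s+e^{-cM})\,W(\mu),\qquad W(\mu)=e^{-c\mu}\log(2+1/\mu).$$

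*For $m=0$, the bound holds without the factor $W$.*

*Proof.* (i) Here $\lambda_j=\operatorname{sinc}^2(\pi j/n)F(2\pi lj)+O(\mathcal A_n)$. It is enough to bound, for each $j\ge1$, the probability that $|F(\omega)|\le2n^2\mathcal A_n$ at $\omega=2\pi lj\le\Omega/2$.

For $\omega$ above a fixed $\omega_0$, this event forces $|\cos\arg g(\omega)|\le e^{-cM}$, and $(\arg g)'\asymp1$. On $[0,\omega_0]$, the analytic function $F$ has finitely many zeros, each of finite order. Both cases give a probability $O(e^{-cM})$, and we sum over $j$.

(ii) For $v>0$ we have $|\tanh(v+i\chi)|\le1+1/v$. Thus (7) gives $|\partial_lZ_m/Z_m|\le2\pi m+CM$. Since $\Theta'=\pi n+O(M)$, it follows that $\Psi_m'\asymp n$.

Cut $I$ into intervals of length $\asymp1/n$. On each of them $|Z_m|$ varies by a bounded factor, so that

$$\mathbb P_I\big(|Z_m\cos\Psi_m|\le s\big)\le Cs\int_I\frac{dl}{|Z_m|}.$$

For $m>0$, we have $|Z_m|^2\ge c(\sinh^2(c\mu)+\cos^2\chi)$, where $\chi=2\pi lm+\operatorname{Im}b_n$ satisfies $\chi'\asymp m\ge1/2$. The integral is therefore at most $CW(\mu)$. For $m=0$, we have $|Z_0|\ge c$. ∎

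## 3. The risk estimators and the smallest singular value

In this section, $B_n$ is any invertible matrix of norm one, with $n\ge3$. Let $z_p$ be the coordinates of $z=B_n^{-1}y$ in the basis of right singular vectors.

A filter method gives a solution $f_\alpha$ with coordinates $h_pz_p$, where $h_p=h_\alpha(s_p^2)\in[0,1]$. The parameter ranges over $[0,1]$, and $h_0\equiv1$. Examples are Tikhonov regularization, $h_\alpha(t)=t/(t+\alpha)$, and spectral cut-off, $h_\alpha(t)=1_{t\ge\alpha}$.

Three criteria appear in [1]. Up to normalization and terms independent of $\alpha$, they are

$$\mathrm{GSURE}(\alpha)=\sum_p(1-h_p)^2z_p^2+2\sigma^2\sum_p\frac{h_p}{s_p^2},\qquad R(\alpha)=\sum_p(1-h_p^2)z_p^2+2\sigma^2\sum_p\frac{h_p^2}{s_p^2},$$

$$\mathrm{GSURE}_{inv}(\alpha)=\sum_ph_p^2(1-h_p)^2z_p^2+\sigma^2\sum_p\frac{h_p^2(2h_p-1)}{s_p^2}.$$

The first is used in the experiments of [1, 2]. The other two are built with the regularized inverse [1, Eqs. 30 and 35]. We denote by $\hat\alpha$ any minimizer, and we set

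$$D=\sum_{p=1}^n s_n^2/s_p^2 .$$

The next lemma is an elementary version of the instability discussed in [6].

**Lemma 3.1.** *Assume that $s_{n-1}=s_n$.*

*(i) Let the filter, $f$, $\sigma>0$ and $t>0$ be arbitrary. With probability at least $\exp(-(t+\sqrt{2D})^2/2)$, every minimizer of $\mathrm{GSURE}$ or of $R$ satisfies $\|f_{\hat\alpha}-f\|\ge t\sigma/s_n$.*

*(ii) Assume that $D\le2+10^{-4}$ and $\|f\|\le\sigma/(100s_n)$. For the Tikhonov filter, with probability at least $1/5$, every minimizer of $\mathrm{GSURE}_{inv}$ satisfies $\|f_{\hat\alpha}-f\|\ge\sigma/(25s_n)$.*

*Proof.* We measure $z$, $f$ and $f_\alpha$ in units of $\sigma/s_n$.

(i) Both criteria are at least $\|z-f_\alpha\|^2$, and both equal $2D$ at $\alpha=0$. Hence $\|f_{\hat\alpha}-f\|\ge\|z-f\|-\sqrt{2D}$. The last two coordinates of $z-f$ are independent standard Gaussian variables, which gives the stated probability.

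(ii) Put $Y=z_{n-1}^2+z_n^2$, $Y'=\sum_{p\le n-2}z_p^2$ and $h=h_n$. The criterion equals $h^2[(1-h)^2Y+4h-2]$ plus a term in $[-10^{-4},\,10^{-4}+Y']$.

The event $1/4\le Y\le1$ has probability at least $e^{-0.51^2/2}-e^{-0.99^2/2}>0.26$. Since $\mathbb EY'\le2\cdot10^{-4}$, the independent event $Y'\le0.003$ has probability at least $14/15$.

On both events, the choice $\alpha=3s_n^2$, that is $h=1/4$, gives a value below $-0.024$. The criterion is always at least $-2h^2-10^{-4}$, so a minimizer has $h\ge0.1$. Thus $\|f_{\hat\alpha}\|\ge0.05$, while $\|f\|\le0.01$. ∎

If the singular values follow a power law up to $p=n$, then $D\asymp n$ and the bound in (i) tends to zero. We will show that $D$ is bounded in probability for the problem (1)–(2).

## 4. Estimate of the number of small eigenvalues

Fix $\delta\in(0,1)$ and a continuous function $r(l,\theta)\ge0$ that is $\pi$-periodic in $\theta$. In this section, $m$ runs over the elements of $n/2+\mathbb Z$ with $\delta\le\mu\le1/\delta$. Constants may depend on $\delta$ and $r$. We define

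$$E_m=\Big\{l\in I:\ |Z_m\cos\Psi_m|\le\frac{r(l,\Theta)}M\Big\},\qquad S_n=\sum_m1_{E_m},$$

$$\Lambda(l,\theta)=\frac2\pi\,r(l,\theta)\int_\delta^{1/\delta}\frac{d\mu}{\sqrt{\sinh^2u+\cos^2\theta}}.$$

The mean over $I\times[0,\pi]$ is denoted $\langle\cdot\rangle$.

**Proposition 4.1.** *As $n\to\infty$, we have $\mathbb E_IS_n\to\langle\Lambda\rangle$ and $\mathbb E_I[S_n(S_n-1)]\to\langle\Lambda^2\rangle$.*

These are the first two factorial moments of a Poisson variable with random mean $\Lambda$. The proof occupies the rest of the section.

### 4.1. The phases

For $v>0$, let $\chi_v$ be the increasing analytic function with $\tan\chi_v(\varphi)=\coth v\tan\varphi$ and $\chi_v(0)=0$. By (5), we can choose $\varphi_m$ so that

$$2\pi lm=X_n(\mu,l,\varphi_m(l)),\qquad X_n(\mu,l,\varphi)=\chi_{\operatorname{Re}b_n}(\varphi-\operatorname{Im}a_n)-\operatorname{Im}b_n. \tag{8}$$

The function $X_n-\varphi$ is $\pi$-periodic in $\varphi$. By (6), $X_n$ converges with all derivatives to $X=\chi_u(\varphi)+u$, and

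$$\partial_\varphi X=\frac{\sinh u\cosh u}{\sinh^2u+\sin^2\varphi},\qquad|Z_m|=\frac{\sinh u\cosh u}{\sqrt{\sinh^2u+\sin^2\varphi_m}}+o(1). \tag{9}$$

Differentiating (8) gives $\varphi_m'=MV_n(\mu,l,\varphi_m)$, where $V_n=(2\pi\mu-M^{-1}\partial_lX_n)/\partial_\varphi X_n$. This function converges with all derivatives to

$$V=\frac{2\pi\mu}{\partial_\varphi X}=2\sqrt{\pi/l}\,\big(u\tanh u\cos^2\varphi+u\coth u\sin^2\varphi\big).$$

Both $u\tanh u$ and $u\coth u$ have positive derivatives for $u>0$. Therefore

$$\partial_\mu V_n\asymp1. \tag{10}$$

In particular, the phases of two different frequencies can only cross transversally.

### 4.2. Estimate of the first moment

Set

$$\varrho(\mu,l,\varphi)=r(l,\varphi+\pi/2)\,\frac{\sqrt{\sinh^2u+\sin^2\varphi}}{\sinh u\cosh u}.$$

By (9),

$$\Lambda(l,\varphi+\pi/2)=\frac2\pi\int_\delta^{1/\delta}\varrho\,\partial_\varphi X\,d\mu. \tag{11}$$

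Since $\Psi_m'=\pi n+O(M)$, consecutive zeros of $\cos\Psi_m$ are at distance $(1+o(1))/n$. Near one of them, write

$$\Psi_m=\pi(k+\tfrac12)+t/M,\qquad dl=(1+o(1))\,\frac{dt}{\pi M^3}. \tag{12}$$

On $E_m$, the variable $t$ is bounded and $\Theta\equiv\varphi_m+\pi/2+O(1/M)$ modulo $\pi$. Up to an error $o(1)$ in the endpoints, $E_m$ is thus given by $|t|\le\varrho$. Summing over the zeros,

$$|E_m|=\frac2{\pi M}\int_I\varrho(\mu,l,\varphi_m(l))\,dl+o(1/M). \tag{13}$$

On an interval of length $1/(2m)$, the left side of (8) increases by $\pi$ while $l$ changes by $O(1/M)$. For every continuous $\psi$ that is $\pi$-periodic in $\varphi$, we deduce

$$\int_I\psi(\mu,l,\varphi_m(l))\,dl=\frac1\pi\int_I\int_0^\pi\psi\,\partial_\varphi X\,d\varphi\,dl+o(1). \tag{14}$$

These estimates are uniform in $m$. Summing (13) over $m$ and using (11) and (14) gives $\mathbb E_IS_n\to\langle\Lambda\rangle$.

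### 4.3. Estimate of the second moment

**A uniform bound for pairs.** For $m'\ne m$, let $\mu'=m'/M$ and

$$\pi H(l)=2\pi lm'-X_n(\mu',l,\varphi_m(l)).$$

By (8), $\operatorname{dist}(H,\mathbb Z)\asymp\operatorname{dist}(\varphi_{m'}-\varphi_m,\pi\mathbb Z)$. We call *crossings* the points where $H\in\mathbb Z$. With all functions evaluated at $(l,\varphi_m(l))$,

$$\pi H'=M\,\partial_\varphi X_n(\mu')\,\big[V_n(\mu')-V_n(\mu)\big].$$

Hence (10) gives $|H'|\asymp|m'-m|$ everywhere.

On $E_m\cap E_{m'}$ we have $\operatorname{dist}(H,\mathbb Z)=O(1/M)$. This set is therefore covered by $O(|m'-m|)$ intervals of length $O(M^{-1}|m'-m|^{-1})$ around crossings. By (12), the measure of $E_m$ in an interval of length $L$ is $O((L+1/n)/M)$. Since $|m'-m|=O(M)$, we get

$$|E_m\cap E_{m'}|=O(M^{-2}). \tag{15}$$

Fix $\eta>0$. By (15), the pairs with $|\mu'-\mu|<\eta$ contribute $O(\eta)$ to the second factorial moment. From now on we assume $|\mu'-\mu|\ge\eta$.

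**The contribution of one crossing.** The set $E_m\cap E_{m'}$ now lies within $O_\eta(M^{-2})$ of the crossings. Let $l^*$ be a crossing. At $(l^*,\varphi_m(l^*))$, put

$$\varrho=\varrho(\mu),\qquad\varrho'=\varrho(\mu'),\qquad\Delta=V(\mu')-V(\mu),\qquad\zeta=\Psi_m(l^*)/\pi-\tfrac12 .$$

In the coordinates (12), with $t$ and $k-\zeta$ bounded, we have $l-l^*=(k-\zeta+o(1))/n$. Consequently

$$\Psi_{m'}\equiv\frac\pi2+\frac{t-\Delta(k-\zeta)+o(1)}M\pmod\pi .$$

The measure of $E_m\cap E_{m'}$ near $l^*$ is thus

$$\frac1{\pi M^3}\Big(\sum_{k\in\mathbb Z}\Big|[-\varrho,\varrho]\cap\big(\Delta(k-\zeta)+[-\varrho',\varrho']\big)\Big|+o(1)\Big). \tag{16}$$

The sum is continuous in its parameters and $1$-periodic in $\zeta$. Its mean over $\zeta$ is $4\varrho\varrho'/|\Delta|$. It remains to count the crossings and to show that $\zeta$ is equidistributed modulo one.

**Good cells.** Divide $I$ into cells $J=[l_0,l_0+1/M]$, and fix $\gamma\in(0,1)$. Call a cell *good* if there are coprime integers $p,q$ with

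$$\gamma\sqrt M\le q\le\sqrt M,\qquad|2ql_0-p|\le M^{-1/2}. \tag{17}$$

If a cell is not good, Dirichlet's theorem gives some $1\le q<\gamma\sqrt M$ such that $\operatorname{dist}(2ql,\mathbb Z)\le3M^{-1/2}$ on the whole cell. These cells therefore have total length at most $3\gamma$.

For each pair $(m,m')$, a cell contains $O(1)$ crossings and contributes $O_\eta(M^{-3})$. The cells that are not good, together with a possible incomplete last cell, thus contribute $O_\eta(\gamma)+o(1)$ in total.

We claim that, uniformly in $m$ and in the good cells $J$,

$$\sum_{m':\,|\mu'-\mu|\ge\eta}|E_m\cap E_{m'}\cap J|=\frac2{\pi M}\int_J\varrho(\mu,l,\varphi_m)\big[\Lambda(l,\varphi_m+\pi/2)+O(\eta)\big]dl+o(M^{-2}). \tag{18}$$

By compactness, it suffices to prove this along sequences for which the following quantities converge: $\mu$, $l_0$, the fractional part of $2ml_0$, and

$$\mathbf e_n=\big(q/\sqrt M,\ \sqrt M(2ql_0-p)\big)\in[\gamma,1]\times[-1,1].$$

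We denote the limits by $\mu$, $l_0$, $w_0$ and $\mathbf e$.

**The crossings as lattice points.** Write $l=l_0+y/M$ and subtract a suitable multiple of $\pi$ from $\varphi_m$. By (8), $\varphi_m$ converges locally in $y$, with all derivatives, to the analytic function $\varphi(y)$ defined by

$$X(\mu,l_0,\varphi(y))=\pi w_0+2\pi\mu y .$$

The crossing condition reads

$$2m'l_0-k'=\Gamma_n(\mu',y):=\pi^{-1}X_n(\mu',l,\varphi_m(l))-2\mu'y\qquad\text{for some }k'\in\mathbb Z .$$

The limit $\Gamma$ of $\Gamma_n$ is analytic on $(0,\infty)\times\mathbb R$ and satisfies

$$\Gamma(\mu,y)=w_0,\qquad\partial_y\Gamma(\mu',y)=-\pi^{-1}\partial_\varphi X(\mu')\,\Delta. \tag{19}$$

For $\mu'\ne\mu$, this derivative is periodic in $y$ and never vanishes. The equation $w=\Gamma(\mu',y)$ therefore has a unique solution $y=G(\mu',w)$. The function $G$ is analytic on the two convex components of

$$\mathcal U=\{(\mu',w):\ \mu'>0,\ \mu'\ne\mu\}.$$

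On compact subsets of $\mathcal U$, the crossings correspond one to one to the points of

$$\mathcal L_n=\{(m'/M,\ 2m'l_0-k'):\ m'\in n/2+\mathbb Z,\ k'\in\mathbb Z\}.$$

The function $\Psi_m/\pi$ is the sum of a constant, of $My$, and of a function of $y$ that is locally bounded with all its derivatives. By the implicit function theorem, the value of $\zeta$ attached to $P\in\mathcal L_n$ is, modulo one,

$$\zeta(P)=c_n+MG_n(P),\qquad G_n\to G\ \text{ in }C^2_{loc}(\mathcal U). \tag{20}$$

By (17), for any $q$ consecutive values of $m'$, the numbers $2m'l_0$ modulo one are within $M^{-1/2}$ of $q$ equally spaced points, each used once. Since $q\to\infty$ and $q/M\to0$, the measures $M^{-1}\sum_{P\in\mathcal L_n}\delta_P$ converge vaguely to Lebesgue measure.

**Equidistribution of $\zeta$.** We use Weyl's theorem [12] in the following form. The continuous functions

$$U_L(\vartheta)=\sup_{b\in\mathbb R}\Big|\frac1L\sum_{k=1}^Le^{2\pi i(\vartheta k^2+bk)}\Big|$$

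tend to zero as $L\to\infty$ at every irrational $\vartheta$.

Let $\psi\in C_c(\mathcal U)$ and let $\nu\ne0$ be an integer. The set $\mathcal L_n$ is invariant under translation by $\mathbf e_n/\sqrt M$. For fixed $L$ and $1\le k\le L$, Taylor's formula gives

$$MG_n\big(P+k\mathbf e_n/\sqrt M\big)=(\text{an affine function of }k)+\tfrac12k^2\,\partial_{\mathbf e}^2G(P)+o(1).$$

Averaging over these $L$ translations, we obtain

$$\limsup_n\Big|\frac1M\sum_{P\in\mathcal L_n}\psi(P)e^{2\pi i\nu\zeta(P)}\Big|\le\int|\psi|\;U_L\big(\tfrac\nu2\,\partial_{\mathbf e}^2G\big). \tag{21}$$

The function $\partial_{\mathbf e}^2G$ is not constant on either component of $\mathcal U$. Suppose that it were. The first coordinate of $\mathbf e$ is nonzero, so we can approach a boundary point $(\mu,w)$ with $w\ne w_0$ along a line of direction $\mathbf e$. On this line $G$ would be a polynomial and would have a finite limit $y$. Then $w=\Gamma(\mu,y)$ by continuity, which contradicts (19).

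A nonconstant analytic function is irrational almost everywhere. The right side of (21) therefore tends to zero as $L\to\infty$. By Weyl's criterion, the points $(P,\zeta(P))$, each with weight $1/M$, converge vaguely to Lebesgue measure on $\mathcal U\times\mathbb R/\mathbb Z$.

**Summation.** We may now replace the sum in (16) by its mean and the sum over crossings by an integral. By (19), $dw=\pi^{-1}\partial_\varphi X(\mu')|\Delta|\,dy$. The left side of (18) is thus

$$\frac1{M^2}\int_0^1\frac{2\varrho}\pi\int_{\delta\le\mu'\le1/\delta,\ |\mu'-\mu|\ge\eta}\frac2\pi\,\varrho'\,\partial_\varphi X(\mu')\,d\mu'\,dy+o(M^{-2}).$$

With (11), this proves (18).

Finally, we sum (18) over the good cells and over $m$, and we apply (14) and (11). We obtain

$$\mathbb E_I[S_n(S_n-1)]=\langle\Lambda^2\rangle+O(\eta)+O_\eta(\gamma)+o(1).$$

Letting $n\to\infty$, then $\gamma\to0$, then $\eta\to0$ proves Proposition 4.1. ∎

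## 5. Estimate of the condition number and of the reconstruction error

### 5.1. The condition number

Let

$$K(\theta)=\int_0^\infty\frac{du}{\sqrt{\sinh^2u+\cos^2\theta}}\ \ge\ \frac\pi2 .$$

The substitution $t=1/\cosh u$ shows that $K(\theta)$ is the complete elliptic integral of the first kind with modulus $|\sin\theta|$. We define

$$\kappa_n=\frac\pi{4C_0}\,K(\Theta)\,n\,(\pi ln)^{1/4}\,e^{\sqrt{\pi ln}},\qquad N_n(x)=\#\{0\le j\le n/2:\ |\lambda_j|\le x/\kappa_n\}. \tag{22}$$

**Theorem 5.1.** *Let $l$ be uniformly distributed on a compact interval $I\subset(0,1/2)$. For all $x,t>0$, the following hold as $n\to\infty$.*

*(a) $\mathbb E_IN_n(x)\to x$.*

*(b) $\limsup\mathbb P_I(N_n(x)\ge2)\le x^2/2$ and $\limsup\mathbb P_I(|N_n(x)-x|\ge t)\le x/t^2$.*

*(c) $\dfrac1{1+t}\le\liminf\mathbb P_I(\operatorname{cond}B_n\ge t\kappa_n)\le\limsup\mathbb P_I(\operatorname{cond}B_n\ge t\kappa_n)\le\dfrac1t$.*

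*(d) The ratio $s_n(A)/(\sqrt n\,s_n(B_n))$ and its inverse are bounded in probability.*

*Proof.* Take $r=x\pi\sqrt{\pi l}/(2K(\theta))$, extended continuously by zero where $\cos\theta=0$. Then $x/\kappa_n=\mathcal A_nr(l,\Theta)/M$. Moreover $\Lambda$ increases to $x$ almost everywhere as $\delta\to0$.

We first compare $N_n(x)$ with $S_n$. For $\delta\le\mu\le1/\delta$, the remainder in (5) changes the count by $o(1)$ in $L^1$. This follows from the first moment formula applied to $(r\pm\varepsilon)_+$, with $\varepsilon\to0$. The other frequencies are controlled by Lemma 2.2, since $W$ is decreasing and integrable. Hence

$$\lim_{\delta\to0}\limsup_n\mathbb E_I|N_n(x)-S_n|=0 .$$

This proves (a). Since both variables are integers, it also allows us to replace $N_n(x)$ by $S_n$ in probabilities.

Part (b) follows from Proposition 4.1 and Markov's inequality, applied to $S_n(S_n-1)$ and to $(S_n-x)^2$.

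The event in (c) is $N_n(1/t)\ge1$. The two bounds follow from

$$\frac{(\mathbb E_IS_n)^2}{\mathbb E_IS_n^2}\le\mathbb P_I(S_n\ge1)\le\mathbb E_IS_n .$$

For (d), we first have $s_n(A)\le\sup_{|\nu|\ge n/2-1}|F(2\pi l\nu)|\le C\mathcal A_n$. For $n/4\le\nu\le n/2+M$, formula (3) gives

$$\mathbb P_I\big(|F(2\pi l\nu)|\le s\mathcal A_n\big)\le Cs\,e^{-c(n/2-\nu)/M}.$$

With probability at least $1-Cs$, fewer than $M/2$ of these events occur. Together with Lemma 2.2(i), this gives $s_n(A)\ge s\mathcal A_n$ with probability at least $1-Cs-o(1)$.

Finally, $\kappa_n\mathcal A_n\asymp MK(\Theta)$, and $K(\Theta)$ is bounded in probability because $\Theta'\asymp n$. Thus (d) follows from (c). ∎

### 5.2. The reconstruction error

**Theorem 5.2.** *Consider the problem (1)–(2), with the criteria minimized over $0\le\alpha\le1$.*

*(a) For every $\varepsilon>0$, there are $c>0$ and, for all large $n$, sets $I_n\subset I$ with $\mathbb P_I(I_n)\ge1-\varepsilon$ such that the following holds. Let $l\in I_n$, and let the filter, $f$ and $\sigma>0$ be arbitrary. With probability at least $c$ over the noise, every minimizer of $\mathrm{GSURE}$ or of $R$ satisfies*

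$$\|f_{\hat\alpha}-f\|\ge\sigma\operatorname{cond}B_n .$$

*(b) There are an absolute constant $p_0>0$ and, for all large $n$, sets $I_n'\subset I$ with $\mathbb P_I(I_n')\ge p_0$ such that the following holds. Let $l\in I_n'$ and $\|f\|\le\sigma\operatorname{cond}B_n/100$. With probability at least $1/5$, every minimizer of $\mathrm{GSURE}_{inv}$ for the Tikhonov filter satisfies $\|f_{\hat\alpha}-f\|\ge\sigma\operatorname{cond}B_n/25$.*

*On $I_n$ and on $I_n'$, we have $e^{\sqrt{\pi ln}}\le\operatorname{cond}B_n<\infty$.*

*Proof.* For $b>0$, let $\Sigma_n(b)$ be the sum of $(\kappa_n\lambda_j)^{-2}$ over the indices $0\le j\le n/2$ with $\kappa_n|\lambda_j|>b$. By Lemma 2.2(i), the part with $j<n/4$ tends to zero in probability.

The other part is at most $\int_b^\infty2t^{-3}N_n'(t)\,dt$, where $N_n'$ counts only the indices $j\ge n/4$. Lemma 2.2(ii) gives $\mathbb E_IN_n'(t)\le C(t+1)$ for all $t$. By Theorem 5.1(a), dominated convergence and Markov's inequality,

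$$\limsup_n\mathbb P_I(\Sigma_n(b)>L)\le\frac2{bL}. \tag{23}$$

The probability that $B_n$ is singular tends to zero by Theorem 5.1(c). By Lemma 2.2, so does the probability that $j=0$ or $j=n/2$ is counted in $N_n(x)$. Outside these events, $N_n(x)\ge1$ implies $s_{n-1}=s_n$ and, for large $n$, $\operatorname{cond}B_n\ge\kappa_n/x\ge e^{\sqrt{\pi ln}}$.

(a) For $x$ large, the event $\{N_n(1/x)=0,\ N_n(x)\ge1\}$ eventually has probability at least $1-\varepsilon/2$. On this event, $D\le2x^2\Sigma_n(1/x)$. By (23), $D$ is bounded by a constant on a set of probability at least $1-\varepsilon$. We apply Lemma 3.1(i) with $t=1$.

(b) Let $x<1$ and $b=x^{2/3}$. If $N_n(x)\ge1$ and $N_n(b)\le1$, then $D-2\le2x^2\Sigma_n(b)$. By Theorem 5.1 and (23), these two conditions and $D\le2+10^{-4}$ hold together with probability at least

$$\frac x{1+x}-\Big(\frac12+4\cdot10^4\Big)x^{4/3}-o(1).$$

This is bounded away from zero for a small absolute constant $x$. We apply Lemma 3.1(ii). ∎

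**Corollary 5.3.** *Let $\sigma_k\to0$ and $n_k/\log^2\sigma_k\to\infty$. For almost every $l\in(0,1/2)$, there is a subsequence along which $B_{n_k}$ is invertible and the errors obtained by minimizing $\mathrm{GSURE}$ or $R$ over $[0,1]$ are not bounded in probability. This holds for every filter and every sequence of exact solutions.*

*Proof.* On $I_{n_k}$, we have $\sigma_k\operatorname{cond}B_{n_k}\ge\sigma_ke^{\sqrt{\pi ln_k}}\to\infty$. The set of $l$ that belong to infinitely many $I_{n_k}$ has probability at least $1-\varepsilon$. Both $\varepsilon$ and $I$ are arbitrary. ∎

## 6. Discussion

### 6.1. A mildly ill-posed example

The theory in [1] concerns singular values with a power decay. The same obstruction occurs in that class. The example below uses the link with continued fractions exploited in [7].

**Proposition 6.1.** *Let $l\in(0,1/2)$ be irrational and let $A$ be the periodic convolution with $(2l)^{-1}1_{[-l,l]}$. Let $P_n$, $n=2q+1$, be the projection onto the trigonometric polynomials of degree at most $q$. Then $A$ is injective, $s_p(A)\asymp1/p$ and $\|A-B_n\|=O(1/n)$. For infinitely many $n$,*

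$$s_{n-1}(B_n)=s_n(B_n),\qquad\operatorname{cond}B_n\ge4lq^2,\qquad D\le19 .$$

*For almost every $l$, infinitely many of these $n$ also satisfy $D\le2+10^{-4}$.*

*Proof.* The eigenvalues of $A$ are $\operatorname{sinc}(2\pi l\nu)$. Among two consecutive integers $\nu$, one satisfies $|\sin2\pi l\nu|\ge c$. The first assertions follow.

There are infinitely many coprime pairs $(a,q)$ with $d=|2lq-a|\le1/(2q)$. For almost every $l$, the product $qd$ can be made arbitrarily small [14]. For $0<|\nu|<q$,

$$\operatorname{dist}(2l\nu,\mathbb Z)\ge\tfrac12\operatorname{dist}(a\nu/q,\mathbb Z)\ge d .$$

The smallest singular value is therefore attained at $\nu=\pm q$, and it is at most $d/(2lq)$. Using $|\sin\pi t|\ge2\operatorname{dist}(t,\mathbb Z)$, we get

$$D-2\le\sum_{0<|\nu|<q}\frac{\pi^2d^2}{\operatorname{dist}(a\nu/q,\mathbb Z)^2}\le\frac{2\pi^4}3(qd)^2 .\qquad∎$$

Along these levels, Lemma 3.1 rules out convergence as soon as $\sigma n^2\to\infty$. This applies to $\mathrm{GSURE}$ and $R$ for every irrational $l$. It applies to $\mathrm{GSURE}_{inv}$, with the Tikhonov filter and bounded $\|f\|$, for almost every $l$. The decay of the discrete singular values assumed in [1] is thus not a consequence of small discretization errors, and it cannot be dropped.

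### 6.2. A lower bound on the regularization parameter

For regularized projection methods, it is classical to keep $\alpha$ above the square of the discretization error [13]. For spectral cut-off this is enough, so the failure for this filter comes from the singular values below the discretization error. The proof is a standard argument for unbiased risk estimation, in the spirit of [5].

**Proposition 6.2.** *Let $A$ and $P_n$ be as in Section 1, with $A$ injective, or as in Proposition 6.1. Let $f=P_nx^\dagger$ with $x^\dagger\in L^2$, and let $d_n=\|A-B_n\|$. For spectral cut-off, let $\hat\alpha$ minimize $\mathrm{GSURE}$ over $4d_n^2\le\alpha\le1$. Then $\|f_{\hat\alpha}-x^\dagger\|\to0$ in probability as $\sigma\to0$ and $n\to\infty$, at any relative speed.*

For the kernel (1), injectivity excludes only countably many $l$. The terms with $s_p(B_n)<2d_n$ do not depend on $\alpha$ and are omitted, so $B_n$ need not be invertible.

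*Proof.* We first show that

$$\sum_{i\le p}s_p(A)^2/s_i(A)^2\ge c\sqrt p. \tag{24}$$

This is clear when $s_p(A)\asymp1/p$. For the kernel (1) and large $p$, define $T$ by $|g(2\pi lT)|=s_p(A)$. Then $p\le2T+1$. By (3), uniformly for bounded $a$,

$$\big|g\big(2\pi l(T-a\sqrt T)\big)\big|/s_p(A)\to e^{a\sqrt{\pi l/2}} .$$

The increments of $\arg g(2\pi l\nu)$ tend to $2\pi l\in(0,\pi)$. Among two consecutive large $\nu$, one therefore has $|F|\ge c|g|$. Taking $L\le a\le2L$ with $L$ large and fixed, we find at least $c\sqrt T$ singular values in $(s_p(A),Cs_p(A)]$. This proves (24).

The retained singular values of $B_n$ are at least $2d_n$, so they are within a factor two of those of $A$. For a truncation level $p$, set

$$v_p=\sigma^2\sum_{i\le p}s_i(B_n)^{-2},\qquad Y_p=\sum_{i\le p}(z_i-f_i)^2 .$$

Chernoff's bound and (24) give $\mathbb P(Y_p>\frac32v_p)\le e^{-c\sqrt p}$, which is summable. For fixed $p$, $Y_p\to0$ in probability. Hence $Y_p\le\frac32v_p+o_{\mathbb P}(1)$ simultaneously for all admissible $p$.

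Choose a threshold $t\ge2d_n$ that tends to zero so slowly that the corresponding level $p^*$ satisfies $v_{p^*}\to0$. The spectral projector $\Pi$ of $B_n$ on $(-t,t)$ satisfies $\|\Pi A\|\le t+d_n$, and $A$ has dense range. The norm $b$ of the discarded part of $f$ therefore tends to zero, and the solution at level $p^*$ converges.

Let $\hat p$ be the selected level, and let $J$ be the squared distance between the solutions at levels $\hat p$ and $p^*$. If $\hat p\le p^*$, minimality gives $J\le2v_{p^*}$. If $\hat p>p^*$, it gives

$$2v_{\hat p}-2v_{p^*}\le J\le\tfrac76Y_{\hat p}+7b^2\le\tfrac74v_{\hat p}+o_{\mathbb P}(1).$$

In both cases $J\to0$ in probability. ∎

## 7. Numerical illustration

We compare (22), where $\pi/(4C_0)\approx0.150$, with the condition numbers published in [2, Table 1]. No new simulation was performed.

| | $l=0.02$ | $l=0.04$ | $l=0.06$ | $l=0.08$ | $l=0.1$ |
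|---|---|---|---|---|---|
| $\operatorname{cond}B_{128}$ | 6.9e2 | 1.5e3 | 1.5e4 | 4.3e3 | 4.3e4 |
| $\kappa_{128}$ | 1.1e3 | 7.9e3 | 1.1e4 | 2.1e4 | 7.3e4 |
| $\operatorname{cond}B_{256}$ | 1.7e3 | 4.7e4 | 1.9e6 | 4.1e6 | 1.8e6 |
| $\kappa_{256}$ | 1.6e4 | 4.2e4 | 1.9e5 | 1.1e6 | 2.1e6 |

The two quantities agree within a factor of about ten. Theorem 5.1(c) shows that a scatter of their ratio persists as $n\to\infty$.

## 8. Conclusion

For the bump kernel with a uniformly distributed width, we have determined the order of the condition number of the Galerkin matrix and the limiting density of its smallest singular values. A bounded number of these singular values carry a fixed share of the variance of the unregularized solution. For most widths, the unrestricted minimization of GSURE therefore fails with a probability bounded away from zero, whatever the smoothness of the solution. For spectral cut-off, keeping $\alpha$ above a multiple of the squared discretization error removes the failure.

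Theorems 5.1 and 5.2 hold in measure with respect to $l$ and do not describe one prescribed width. The lower bounds on the failure probabilities have not been optimized. Proposition 4.1 suggests that $\kappa_n/\operatorname{cond}B_n$ converges to a standard exponential variable, but we have only calculated two moments, and this limit remains a conjecture.

## References

[1] B. Sixou, Convergence of regularization methods with filter functions for a regularization parameter chosen with GSURE and mildly ill-posed inverse problems, Journal of Computational and Applied Mathematics (2020).

[2] F. Lucka, K. Proksch, C. Brune, N. Bissantz, M. Burger, H. Dette and F. Wübbeling, Risk estimators for choosing regularization parameters in ill-posed problems – properties and limitations, Inverse Problems and Imaging, 12 (2018) 1121–1155.

[3] C. M. Stein, Estimation of the mean of a multivariate normal distribution, Annals of Statistics, 9 (1981) 1135–1151.

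[4] Y. C. Eldar, Generalized SURE for exponential families: applications to regularization, IEEE Transactions on Signal Processing, 57 (2009) 471–481.

[5] L. Cavalier, G. K. Golubev, D. Picard and A. B. Tsybakov, Oracle inequalities for inverse problems, Annals of Statistics, 30 (2002) 843–874.

[6] L. Cavalier and Yu. Golubev, Risk hull method and regularization by projections of ill-posed inverse problems, Annals of Statistics, 34 (2006) 1653–1677.

[7] I. M. Johnstone and M. Raimondo, Periodic boxcar deconvolution and Diophantine approximation, Annals of Statistics, 32 (2004) 1781–1804.

[8] G. Barrera and P. Manrique-Mirón, The asymptotic distribution of the condition number for random circulant matrices, arXiv:2109.02282.

[9] S. G. Johnson, Saddle-point integration of $C^\infty$ "bump" functions, arXiv:1508.04376.

[10] J. Marklof, The $n$-point correlations between values of a linear form, Ergodic Theory and Dynamical Systems, 20 (2000) 1127–1172.

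[11] S. Zelditch, Level spacings for integrable quantum maps in genus zero, Communications in Mathematical Physics, 196 (1998) 289–318.

[12] H. Weyl, Über die Gleichverteilung von Zahlen mod. Eins, Mathematische Annalen, 77 (1916) 313–352.

[13] R. Plato and G. Vainikko, On the regularization of projection methods for solving ill-posed problems, Numerische Mathematik, 57 (1990) 63–79.

[14] A. Ya. Khinchin, Continued Fractions, University of Chicago Press (1964).
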